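\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\An}{\mathrm{An}}

\begin{document}

\title{A Degree Threshold for Partitioned Learning of\\ Bayesian Network Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partitioned structure learning divides the variables of a Bayesian network into clusters and starts by learning each cluster on its own. We show that some very sparse networks defeat this step however the clusters are chosen. For fixed $\varepsilon>0$ and all large $p$, we construct a DAG on $p$ nodes with maximum degree four in which every partition into $\kappa$ clusters of at most $(1-\varepsilon)p$ nodes has a cluster containing $\Omega(p/\kappa)$ nodes, no two of which can be d-separated within that cluster. Given conditional independence oracles and a fixed $\kappa$, the partitioned PC algorithm of Huang and Zhou then performs $2^{\Omega(p)}$ tests, or $\Omega(p^{m+2})$ tests if conditioning sets are limited to a fixed size $m$, whereas PC performs $O(p^5)$. Degree four is the smallest at which this obstruction can affect all balanced partitions: every DAG of maximum degree three splits into two nearly equal clusters whose marginal skeletons have bounded degree. With three or more clusters of linear size, degree three can already force a marginal skeleton of linear degree. We also extend the obstruction to a fixed number of overlapping clusters, at the price of a larger constant degree. The results concern the population setting and do not bound the sample size at which these effects appear.
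\end{abstract}

\textbf{Keywords:} Bayesian networks, structure learning, divide-and-conquer, PC algorithm, lower bounds

\section{Introduction}\label{sec:intro}

The PC algorithm \citep{spirtes1991} recovers the equivalence class of a bounded-degree Bayesian network with polynomially many conditional independence tests. For thousands of variables this can still be too slow, and a natural response is to divide the variables into clusters, learn each cluster separately, and then repair the result. \citet{gu2020} developed this strategy in their partition, estimation, and fusion framework. \citet{shah2024} use overlapping clusters and learn a partial ancestral graph on each. Recursive methods instead split along separators when useful ones exist \citep{xie2008,li2026}.

The partitioned PC (pPC) algorithm of \citet{huang2021} is sound and complete for every partition, so the partition affects only its cost. In their simulations pPC never used more tests than PC, and it typically used half as many at their preferred significance level. They asked when such a saving is guaranteed, noting that a guarantee would transfer the high-dimensional consistency of PC \citep{kalisch2007} to pPC. They also proposed to improve pPC through a better choice of the number of clusters.

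The difficulty is that the variables outside a cluster act as hidden variables, and hiding variables can make a sparse graph dense \citep{richardson2002}. \citet{li2026} observe this effect numerically. A single bad partition is easy to find: in a binary tree directed away from its root, no two leaves can be separated by other leaves. That example only calls for a better clustering. The question that determines how far the strategy can be improved is whether a sparse network always \emph{has} a good partition. To our knowledge this has not been answered. The known exponential lower bounds on the number of tests for DAGs \citep{mokhtarian2021,zhang2024,mones2026} use large cliques in the network itself, and so do not apply at bounded degree.

We answer the question for every fixed maximum degree $\Delta\ge3$ and every fixed number $\kappa\ge2$ of clusters of linear size. We measure a cluster by its \emph{marginal skeleton}, which joins two of its nodes when no subset of the cluster d-separates them. Our results are as follows.
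\begin{enumerate}[topsep=0.5em,itemsep=0.25em]
\item There are DAGs of maximum degree four in which every such partition has a marginal skeleton with a clique of linear size. For $\kappa\ge3$, there are DAGs of maximum degree three in which every such partition has a marginal skeleton of linear degree (Theorem~\ref{thm:lower}).
\item On the degree-four networks, with oracles and no limit on conditioning sets, pPC performs exponentially many tests for every such partition, while PC is polynomial (Corollary~\ref{cor:ppc}). For suitable binary distributions, pPC's own clustering returns such a partition (Proposition~\ref{prop:cluster}). At a larger constant degree, allowing the clusters to overlap does not remove the cliques, provided each cluster omits a constant fraction of the nodes (Proposition~\ref{prop:overlap}).
\item The remaining case $(\Delta,\kappa)=(3,2)$ is different. Every DAG of maximum degree three has a nearly even split with marginal skeletons of bounded degree (Theorem~\ref{thm:upper}). The best achievable marginal degree is therefore, in the worst case, either bounded or linear in the number of variables (Corollary~\ref{cor:dichotomy}).
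\end{enumerate}

Our methods build on the theory of graph colorings with small monochromatic components. Graphs of maximum degree five have two-colorings with bounded components \citep{haxell2003}, which extends a result of \citet{alon2003}. At degree seven, a component of linear size can be unavoidable \citep{linial2008}. From \citet{linial2008} we take the idea of playing a global density count against the local sparsity of a random graph. From the other two papers we take the idea of breaking long monochromatic paths along an independent transversal. Their theorems do not settle our problem. The relevant graph here is a moral graph, which changes with the pair of nodes being tested, and a large hidden component matters only if it lies among the ancestors of that pair. We also need the clusters to be balanced.

Section~\ref{sec:background} reviews the preliminaries. Section~\ref{sec:lower} presents the constructions and their consequences for pPC, and Section~\ref{sec:upper} treats networks of degree three. We discuss the scope of the results in Section~\ref{sec:discussion} and give the proofs in Appendix~\ref{sec:proofs}.

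\section{Background}\label{sec:background}

Let $\G=(V,E)$ be a directed acyclic graph (DAG) on $p$ nodes, which we identify with random variables. The \emph{degree} of a node counts its parents and its children. The \emph{family} $F(w)$ consists of $w$ and its parents. We write $\An(U)$ for the set of nodes in $U$ together with their ancestors. If $U=\An(U)$, the \emph{moral graph} $\M(U)$ joins two distinct nodes whenever both lie in $F(w)$ for some $w\in U$. A distribution $P$ is \emph{faithful} to $\G$ if its conditional independences are exactly the d-separations of $\G$.

\subsection{Marginal Skeletons}

\begin{definition}[Marginal skeleton]
Two distinct nodes $u,v$ of a set $C\subseteq V$ are \emph{inseparable in $C$} if no subset of $C\setminus\{u,v\}$ d-separates them in $\G$. The \emph{marginal skeleton} of $C$ is the undirected graph on $C$ whose edges are the inseparable pairs.
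\end{definition}

This is the skeleton of the maximal ancestral graph obtained by hiding $V\setminus C$. We use the following form of the inducing path criterion \citep{verma1991,richardson2002}.

\begin{lemma}\label{lma:path}
Distinct nodes $u,v\in C$ are inseparable in $C$ if and only if $\M(\An(u,v))$ contains a path from $u$ to $v$ with no interior node in $C$.
\end{lemma}

The marginal skeleton constrains any method applied within a cluster. Suppose that $P$ is faithful to $\G$ and that its marginal on $C$ factorizes according to some DAG on $C$. Nonadjacent nodes of that DAG are independent given some subset of $C$, so its skeleton contains the marginal skeleton. A clique of $k$ nodes thus forces a node with $k-1$ parents, whose conditional probability table has at least $2^{k-1}$ rows if the variables are discrete.

\subsection{The PC and pPC Algorithms}\label{sec:ppc}

We consider the order-independent form of PC \citep{colombo2014}. It starts from the complete graph and works through levels $l=0,1,\dots,m$, where the \emph{cap} $m\ge1$ may be infinite. At level $l$, each remaining edge is tested given the $l$-subsets of the other neighbors of either endpoint, and is deleted as soon as an independence is found. The algorithm stops early when no such subsets remain.

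The pPC algorithm first tests all pairs for marginal independence and partitions the nodes into $\kappa$ clusters. Its \emph{within-cluster step} continues PC from level one inside each cluster. Later steps screen the pairs between clusters and complete the skeleton. Our lower bounds count only the within-cluster step, so they apply regardless of how the later steps are implemented.

The clustering used by \citet{huang2021} is average linkage with the distances
\[
d_{ij}=1-I(X_i,X_j)/H(X_i,X_j),
\]
where $I$ is mutual information and $H$ is joint entropy. A cluster is \emph{large} if it has at least $0.05p$ nodes. The number $\kappa$ is the greatest number of large clusters at any level of the dendrogram. Small clusters at that level are then merged away, leaving $\kappa\le20$ large clusters.

\begin{lemma}\label{lma:cost}
Suppose that $P$ is faithful to $\G$ and that tests are answered by oracles.
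\begin{enumerate}[(i)]
\item If $\G$ has maximum degree at most four and in-degree at most $d$, then PC performs $O(p^{d+2})$ tests for every cap $m$.
\item If the marginal skeleton of a cluster has a clique of $k\ge2$ nodes, then the within-cluster step of pPC performs at least $\binom k2\sum_{l=1}^m\binom{k-2}{l}$ distinct tests. If it has a node with $k\ge1$ neighbors, the step performs at least $\sum_{l=1}^m\binom{k-1}{l}$.
\end{enumerate}
\end{lemma}

\section{Networks Without Sparse Partitions}\label{sec:lower}

Our networks have three parts. The \emph{core} has a moral graph that retains a giant component after the removal of any cluster, with one or two exceptions. The \emph{tail} is a long directed path that holds most of the nodes. The \emph{router} carries the giant component to whichever tail nodes a cluster happens to contain.

\subsection{Construction}\label{sec:construction}

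\subsubsection{The Core}

Let $s$ be a multiple of $21$ and let $r\in\{1,2\}$. The \emph{spine} is a directed path $z_1\to\cdots\to z_s$. If $r=2$, all its nodes are \emph{active}. If $r=1$, the nodes $z_i$ with $i\equiv1\pmod 7$ are \emph{taps} and the others are active. Choose $r$ partitions of the active nodes into triples. For each triple of each partition, add a parentless node, called a \emph{connector}, whose children are that triple. The number of connectors is
\[
Q=2s/3\quad(r=2),\qquad Q=2s/7\quad(r=1).
\]
The core $W=\An(z_s)$ consists of the spine and the connectors.

For $I\subseteq\{1,\dots,s\}$, let $j(I)$ be the number of maximal runs of consecutive integers in $I$. Let $q(I)$ be the number of connectors whose three spine children all have indices in $I$. We fix triples with the following property.

\begin{lemma}\label{lma:sparse}
There is an absolute constant $\gamma\in(0,1/2)$ such that, for every $s$ and $r$, the triples can be chosen to satisfy
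\begin{equation}\label{eq:sparse}
2q(I)-j(I)\le |I|/50\qquad\text{whenever } |I|\le\gamma s.
\end{equation}
\end{lemma}

Some nodes of the core are designated as \emph{exits}, and each will receive one more child. We use three variants:
\begin{enumerate}[(a),topsep=0.5em,itemsep=0.25em]
\item $r=2$, and the exits are the connectors;
\item $r=1$, and the exits are the connectors;
\item $r=1$, and the exits are the taps.
\end{enumerate}
In each variant the number $N$ of exits satisfies $s/7\le N\le s$.

\subsubsection{The Router and the Tail}

An \emph{$N$-superconcentrator} is a DAG with $N$ parentless inputs and $N$ childless outputs in which, for every $k$, any $k$ inputs are joined to any $k$ outputs by $k$ node-disjoint directed paths. Superconcentrators with $O(N)$ edges exist for every $N$ \citep{valiant1976,pippenger1977}. Take one, and discard the nodes that cannot be reached from an input. Call its inputs $x_1,\dots,x_N$.

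Add the \emph{chain} $z_s\to x_1\to\cdots\to x_N$ and an edge from the $a$th exit to $x_a$ for each $a$. Let the tail $T$ be a directed path, cut into $N$ consecutive \emph{blocks} whose sizes differ by at most one. Add an edge from the $a$th output to the first node of the $a$th block.

To reduce degrees, replace each node of the superconcentrator by a directed path with one node for each incident edge. The incoming edges come first along this path, and at an input the incoming chain edge is the very first. The resulting nodes form the router $R$. The construction has three properties.
\begin{enumerate}[(P1),topsep=0.5em,itemsep=0.25em]
\item Every node of $R\cup T$ has degree at most three and in-degree at most two, and is a descendant of $z_s$.
\item Any $k$ exits are joined to any $k$ tail nodes from distinct blocks, in some order, by node-disjoint directed paths that meet $W$ only in their first nodes.
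\item $|W|+|R|\le As$ for an absolute constant $A\ge1$.
\end{enumerate}
Given $\delta\in(0,1/2]$ and a large $p$, we take $s=21\lfloor\delta p/(21A)\rfloor$ and give the tail all remaining nodes. Then $|T|\ge(1-\delta)p\ge N$. We call the three resulting DAGs $\G_a$, $\G_b$ and $\G_c$.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2]$ there is $c>0$ such that the following hold for all sufficiently large $p$ and every partition of the nodes into any number of clusters. In each case $|T|\ge(1-\delta)p$.
\begin{enumerate}[(a)]
\item $\G_a$ has maximum degree four and in-degree at most three. For all clusters $C$ but at most one, the marginal skeleton of $C$ has a clique of at least $c|C\cap T|$ nodes.
\item $\G_b$ has maximum degree four and in-degree at most two. For all clusters $C$ but at most two, the marginal skeleton of $C$ has a clique of at least $c|C\cap T|$ nodes.
\item $\G_c$ has maximum degree three and in-degree at most two. For all clusters $C$ but at most two, the marginal skeleton of $C$ has a node with at least $c|C\cap T|-1$ neighbors.
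\end{enumerate}
\end{theorem}

The exception in (a) cannot be avoided, since the marginal skeleton of an initial segment of a topological order is a subgraph of the true skeleton. Theorem~\ref{thm:upper} below shows that both exceptions in (c) are needed.

\subsection{The Cost of pPC}

Theorem~\ref{thm:lower} covers all partitions at once, including those chosen with full knowledge of the network. The same is therefore true of the resulting bounds on the number of tests.

\begin{corollary}\label{cor:ppc}
Fix $\varepsilon\in(0,1)$, take $\delta=\varepsilon/2$ in Theorem~\ref{thm:lower}, and let $p$ be large. Suppose that $P$ is faithful to the DAG in question and that tests are answered by oracles.
\begin{enumerate}[(a)]
\item On $\G_a$, PC performs $O(p^5)$ tests for every cap. Every partition into $\kappa$ clusters of at most $(1-\varepsilon)p$ nodes has a marginal skeleton with a clique of at least $c\varepsilon p/(2\kappa)$ nodes. For fixed $\kappa$, pPC therefore performs $2^{\Omega(p)}$ tests if $m=\infty$, and $\Omega(p^{m+2})$ tests if $m$ is fixed.
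\item On $\G_b$, PC performs $O(p^4)$ tests for every cap. For every partition with three or more clusters of at least $\varepsilon p$ nodes, pPC performs $2^{\Omega(p)}$ tests if $m=\infty$, and $\Omega(p^{m+2})$ tests if $m$ is fixed.
\item On $\G_c$, PC performs $O(p^4)$ tests for every cap. For the partitions in (b), pPC performs $2^{\Omega(p)}$ tests if $m=\infty$.
\end{enumerate}
\end{corollary}

For fixed $m$, the rate $p^{m+2}$ is that of testing every pair against every set of at most $m$ nodes, so the capped bounds are tight. At the cap $m=3$ used by \citet{huang2021}, part (b) makes pPC slower than PC by a factor $\Omega(p)$.

Part (a) also addresses the choice of $\kappa$. With $\kappa\ge2$ clusters of equal size, up to rounding, the within-cluster step never needs more than $p^2\,2^{\lceil p/\kappa\rceil}$ tests. On $\G_a$ with $m=\infty$, it needs $2^{\Omega(p/\kappa)}$ once $p/\kappa$ exceeds a constant. It is therefore polynomial if and only if $\kappa=\Omega(p/\log p)$, that is, only when the clusters are small enough for exhaustive search.

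With $\varepsilon=0.05$, part (a) covers every output of pPC's clustering except the single cluster, for which pPC reduces to PC. The next result shows that the clustering does not always escape in this way.

\begin{proposition}\label{prop:cluster}
For large $p$, each of $\G_a$, $\G_b$ and $\G_c$ has a faithful distribution on binary variables for which the clustering of Section~\ref{sec:ppc}, applied to the population distances, returns between $3$ and $20$ clusters of at least $0.05p$ nodes each.
\end{proposition}

\begin{remark}\label{rmk:sample}
Fix $p$ and $P$. With a consistent test and suitably vanishing significance levels, all tests are decided correctly with probability tending to one as the sample size grows \citep[proof of Lemma~2]{huang2021}. The counts in Corollary~\ref{cor:ppc} then hold for the sample versions, even if the partition depends on the data. This argument does not say how large the sample must be.
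\end{remark}

\subsection{Overlapping Clusters}

Overlapping clusters can all contain the core and the router, so Theorem~\ref{thm:lower} does not apply to them. If a larger constant degree is allowed, a short expander argument covers this case too.

\begin{proposition}\label{prop:overlap}
For every $\varepsilon\in(0,1)$ and $\kappa\ge2$ there is $\Delta$ such that, for all large $p$, some DAG on $p$ nodes with maximum degree at most $\Delta$ has the following property. Whenever its nodes are covered by $\kappa$ possibly overlapping sets of at most $(1-\varepsilon)p$ nodes, the marginal skeleton of one of the sets has a clique of at least $\varepsilon p/(4\kappa)$ nodes.
\end{proposition}

In particular, a method that learns the partial ancestral graph of each set, as in \citet{shah2024}, produces $\Omega(p^2)$ intermediate edges for any such cover, although the network has only $O(p)$ edges.

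\section{Networks of Degree Three}\label{sec:upper}

Theorem~\ref{thm:lower} leaves open the case of degree three and two clusters. In this case a good partition always exists.

\begin{theorem}\label{thm:upper}
Let $L\ge140$ be an integer. Every DAG on $p$ nodes with maximum degree at most three has a partition into two clusters, each with at least $p/2-p/L-7$ nodes, whose marginal skeletons have maximum degree at most $6100L$.
\end{theorem}

The theorem applies even when the skeleton is a cubic expander, in which every balanced partition cuts $\Omega(p)$ edges. Weak connectivity between clusters, which motivates the design of pPC, is thus not necessary for sparse marginals.

The proof finds a two-coloring with bounded monochromatic components in the moral graph, after the families of nodes with three parents have been omitted. This graph can have degree six, so the theorem of \citet{haxell2003} does not apply. We use instead the fact that a node with two parents has at most one child. Together, the two theorems give a complete classification.

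\begin{corollary}\label{cor:dichotomy}
Fix integers $\Delta\ge3$ and $\kappa\ge2$, and fix $0<\varepsilon<1/\kappa$. Let $D(p)$ be the least integer such that every DAG on $p$ nodes with maximum degree at most $\Delta$ has a partition into $\kappa$ clusters of at least $\varepsilon p$ nodes whose marginal skeletons have maximum degree at most $D(p)$. Then, as $p\to\infty$,
\[
D(p)=\begin{cases}O(1)&\text{if }(\Delta,\kappa)=(3,2),\\ \Theta(p)&\text{otherwise.}\end{cases}
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

We have shown that bounded degree does not guarantee the existence of a balanced partition with sparse marginals, and we have located the degree at which this guarantee fails. For pPC, this means that no improvement of the distance, the linkage, or the choice among a bounded number of balanced clusters can ensure that it performs fewer tests than PC on all sparse networks. A guarantee must either restrict the networks further or alter the algorithm, for example by limiting the within-cluster step and leaving the remaining tests until variables from other clusters are available. In particular, high-dimensional consistency of pPC cannot be derived from a comparison of test counts that assumes only sparsity and faithfulness.

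The results have several limits. They do not show that pPC is inconsistent, and they do not conflict with the savings that \citet{huang2021} measured on benchmark networks. Our constants are far from optimized, and the dependences within our cliques may be very weak. Whether the same obstruction is visible with polynomially many samples remains open. The bounds on tests are specific to the within-cluster step of pPC, whereas the density of the marginal skeletons is a property of the network and does not depend on any algorithm.

Theorem~\ref{thm:upper} is likewise a structural statement. Its partition is built from the true DAG, and we do not know how to find one cheaply from data. Once it is given, the marginal skeletons can be learned with polynomially many tests by the method of \citet{claassen2013}. We do not claim this for PC, which can retain additional edges when variables are hidden.

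\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lma:path} and~\ref{lma:cost}}

\begin{proof}[Proof of Lemma~\ref{lma:path}]
A set $S$ d-separates $u$ and $v$ if and only if it separates them in $\M(\An(\{u,v\}\cup S))$ \citep{lauritzen1990}. A path as in the statement belongs to this graph and avoids $S$ for every $S\subseteq C\setminus\{u,v\}$, so $u$ and $v$ are inseparable. If there is no such path, take $S=(C\cap\An(u,v))\setminus\{u,v\}$. Then $\An(\{u,v\}\cup S)=\An(u,v)$, and $S$ separates $u$ from $v$ in its moral graph.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:cost}]
(i) Levels $0,\dots,d$ involve $O(p^{d+2})$ tests. True edges are never deleted, and each nonadjacent pair is d-separated by the parents of one of its two nodes. After level $d$, if it is reached, the current graph is therefore the true skeleton. Any later levels take $O(p)$ tests in total.

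(ii) The within-cluster step never deletes an edge of the marginal skeleton. Given a clique of $k$ nodes, it therefore reaches every level $l\le\min\{m,k-2\}$ and tests each pair in the clique against every $l$-subset of the other $k-2$ nodes. Given a node with $k$ neighbors, it likewise tests one edge at that node against every subset of the other $k-1$ neighbors of size between $1$ and $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first show that the required triples exist, and then that the core cannot be fragmented.

\begin{proof}[Proof of Lemma~\ref{lma:sparse}]
Define $\gamma$ by $64e^2\gamma^{1/50}=1/3$. Choose the $r$ partitions independently and uniformly at random, with labeled triples. Fix a set $I$ of size $k\le\gamma s$. There are at least $s/2$ active nodes, so the probability that $q$ specified connectors have all their spine children in $\{z_i:i\in I\}$ is at most $(2k/s)^{3q}$. Also $q(I)\le rk/3\le k$ and $Q\le s$. For $1\le q\le k$, the inequality $(ek/q)^q\le e^k$ gives
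\[
\Pr[q(I)=q]\le\binom{Q}{q}\Big(\frac{2k}{s}\Big)^{3q}
\le\Big(\frac{ek}{q}\Big)^q8^q\Big(\frac ks\Big)^{2q}
\le(8e)^k\Big(\frac ks\Big)^{2q}.
\]
A set of size $k$ with $j$ runs is determined by the starting points and the lengths of its runs. The number of such sets is thus at most
\[
\binom sj2^k\le\Big(\frac{ek}{j}\Big)^j\Big(\frac sk\Big)^j2^k\le(2e)^k\Big(\frac sk\Big)^j .
\]
A violation of \eqref{eq:sparse} has $1\le j,q\le k$ and $2q-j>k/50$. There are at most $k^2\le4^k$ such pairs $(j,q)$. Hence the probability of any violation is at most
\[
\sum_{1\le k\le\gamma s}(64e^2)^k\Big(\frac ks\Big)^{k/50}\le\sum_{k\ge1}3^{-k}=\frac12 .\qedhere
\]
\end{proof}

Give each spine node weight one, each connector weight two, and all other nodes weight zero. Write $w(C)$ for the total weight of $C$, so that $w(W)=s+2Q$. Call $C$ \emph{light} if
\[
w(C)\le\frac{s+2Q}{4-r}.
\]
In any partition, at most $3-r$ clusters fail to be light. These are the exceptional clusters of Theorem~\ref{thm:lower}.

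Write $F_i=F(z_i)$. The edges of $\M(W)$ are those of the cliques on $F_1,\dots,F_s$. For a connected component $K$ of $\M(W)-C$, let
\[
I(K)=\{i:F_i\cap K\ne\emptyset\}.
\]
Since each $F_i$ is a clique, different components have disjoint sets $I(K)$.

\begin{lemma}\label{lma:giant}
Let $\beta=\gamma/100$ and $s\ge147$. If $C$ is light, then some component of $\M(W)-C$ contains at least $\beta s$ connectors.
\end{lemma}

\begin{proof}
For a component $K$, let $a(K)$ count the nodes $z_i\in K$ with $i<s$, and let $b(K)$ count the connectors in $K$. Define
\[
x(K)=a(K)+2b(K)-|I(K)|.
\]
If $z_i\in K$ and $i<s$, then both $i$ and $i+1$ belong to $I(K)$. Hence $j(I(K))\le|I(K)|-a(K)$. The indices of the spine children of a connector in $K$ also belong to $I(K)$, so $b(K)\le q(I(K))$. It follows that
\begin{equation}\label{eq:excess}
x(K)\le2b(K)-j(I(K))\le2q(I(K))-j(I(K)).
\end{equation}

Every node of $W\setminus C$ other than $z_s$ contributes its weight to $\sum_K(a(K)+2b(K))$, and $\sum_K|I(K)|\le s$. Therefore
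\[
\sum_Kx(K)\ge2Q-w(C)-1\ge
\begin{cases}
\frac{4s}{3}-\frac{7s}{6}-1=\frac s6-1&(r=2),\\[3pt]
\frac{4s}{7}-\frac{11s}{21}-1=\frac s{21}-1&(r=1).
\end{cases}
\]
Both values are at least $s/25$ when $s\ge147$.

By \eqref{eq:sparse} and \eqref{eq:excess}, the components with $|I(K)|\le\gamma s$ contribute at most $s/50$ to this sum. The other components, of which there are fewer than $1/\gamma$, contribute at least $s/50$. One of them has $x(K)\ge\gamma s/50$. By \eqref{eq:excess}, it has $b(K)\ge\gamma s/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We check the degrees first. An active spine node has at most $r+1$ parents and one child. A tap has at most one parent and two children. A connector has four children in variants (a) and (b), and three in variant (c). Together with (P1), this gives the stated bounds.

For large $p$ we have $s\ge\max\{147,\delta p/(2A)\}$. Since $N\ge s/7$, every block has at most $B=\lceil14A/\delta\rceil$ nodes. Put
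\[
c=\min\{1/B,\ \beta\delta/(8A)\}.
\]
Let $C$ be a light cluster and let $t=|C\cap T|$. We may assume that $t\ge1$. Note that $t/B\ge ct$ and $\beta s/4\ge cp\ge ct$. Let $K$ be the component given by Lemma~\ref{lma:giant}.

\emph{Case 1: $K$ contains at least $\beta s/4$ exits.} This always holds in variants (a) and (b). The cluster meets at least $t/B$ blocks. With $k=\lceil ct\rceil$, we can thus choose $k$ exits in $K$ and $k$ nodes of $C\cap T$ in distinct blocks. Join them by the disjoint paths of (P2). Let $v_a$ be the first node of $C$ on the $a$th path. The exits in $K$ are not in $C$, so $v_1,\dots,v_k$ are distinct nodes of $R\cup T$. By (P1), $W\subseteq\An(v_a)$ for each $a$.

For $a\ne b$, go backward from $v_a$ along its path to the exit, then through $K$ to the exit of the $b$th path, and then forward to $v_b$. This is a path in $\M(\An(v_a,v_b))$ with no interior node in $C$. By Lemma~\ref{lma:path}, the nodes $v_1,\dots,v_k$ form a clique in the marginal skeleton of $C$. This proves (a) and (b), and it proves (c) in this case.

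\emph{Case 2: we are in variant (c) and $K$ contains fewer than $\beta s/4$ taps.} Let $\partial K$ be the set of nodes outside $K$ that have a neighbor in $K$ in $\M(W)$. Then $\partial K\subseteq C$. The connectors in $K$ have at least $3\beta s$ distinct children, all of which are active spine nodes in $K\cup\partial K$.

Cut the spine into stretches of seven consecutive nodes, each consisting of a tap and six active nodes. At least $\beta s/2$ stretches meet $K\cup\partial K$. A stretch is connected, so such a stretch either meets $\partial K$ or lies entirely in $K$. Fewer than $\beta s/4$ stretches lie in $K$, because each contains a tap. Hence $|\partial K|\ge\beta s/4\ge ct$.

Let $i=\max I(K)$. Every edge of $\M(W)$ with an endpoint in $K$ lies in some $F_h$ with $h\le i$, and therefore belongs to $\M(\An(z_i))$. Since $F_i$ meets $K$, we have $z_i\in K\cup\partial K$. If $z_i\in\partial K$, put $v=z_i$. If $z_i\in K$, then $i=s$, as otherwise $i+1\in I(K)$. In that event, take a directed path from $z_s$ to $C\cap T$ and let $v$ be its first node in $C$.

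Either way, $v\in C$ is joined to every node of $\partial K\setminus\{v\}$ by a path in $\M(\An(v))$ with no interior node in $C$. By Lemma~\ref{lma:path}, $v$ has at least $ct-1$ neighbors in the marginal skeleton of $C$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:ppc} and Propositions~\ref{prop:cluster} and~\ref{prop:overlap}}

\begin{proof}[Proof of Corollary~\ref{cor:ppc}]
The bounds for PC follow from Lemma~\ref{lma:cost}(i). In (a), the exceptional cluster has at most $(1-\varepsilon)p$ nodes, so the other clusters together contain at least $\varepsilon p/2$ tail nodes. One of them contains at least $\varepsilon p/(2\kappa)$. In (b) and (c), one of the three clusters of size at least $\varepsilon p$ is not exceptional, and it contains at least $\varepsilon p/2$ tail nodes. In each case, apply Theorem~\ref{thm:lower} and Lemma~\ref{lma:cost}(ii) to this cluster.
\end{proof}

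\begin{proof}[Proof of Proposition~\ref{prop:cluster}]
Cut the tail into three consecutive parts $T_1,T_2,T_3$, each with at least $0.05p$ nodes. Define a binary network $P_0$ in which every node of $T_a$ except the first copies its predecessor in the tail. Every other node is a fair coin that ignores its parents. Under $P_0$, the distance $d_{ij}$ is zero if $i$ and $j$ lie in the same $T_a$, and is one for all other pairs.

All joint entropies are positive under $P_0$, so the distances are continuous in the parameters at $P_0$. The unfaithful parameters of a multinomial network have Lebesgue measure zero \citep{meek1995}. There is therefore a faithful $P$ with $d_{ij}<1/3$ within each $T_a$ and $d_{ij}>2/3$ for all other pairs. Average linkage completes the three clusters $T_1,T_2,T_3$ before making any other merge. Some level of the dendrogram thus has three large clusters, and so $\kappa\ge3$.
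\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Let $\theta=\varepsilon/(4\kappa)$, and choose an even $d$ with $2/\sqrt d<\theta$. For all large $p$ there is a $d$-regular graph $\Hh$ on $\{1,\dots,p\}$ whose nontrivial eigenvalues are at most $2\sqrt d$ in absolute value \citep{friedman2008}. By the expander mixing lemma \citep{hoory2006}, disjoint sets $X,Y$ with no edge between them satisfy $\sqrt{|X||Y|}\le2p/\sqrt d$. Hence any two disjoint sets of at least $\theta p$ nodes are joined by an edge. Orient each edge of $\Hh$ toward its larger endpoint, and add all edges $i\to i+1$. The resulting DAG has maximum degree at most $d+2$.

Let $T$ consist of the last $\lceil\varepsilon p/2\rceil$ nodes. Some set $C$ of the cover has $|C\cap T|\ge2\theta p$. For large $p$, the set $U=V\setminus(C\cup T)$ has at least $\varepsilon p/2-1\ge3\theta p$ nodes. The subgraph of $\Hh$ induced by $U$ has a component $K$ with at least $\theta p$ nodes. Otherwise some union of its components would have size in $[\theta p,2\theta p)$, and would have no edge to the remaining $\theta p$ or more nodes of $U$.

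Fewer than $\theta p$ nodes of $C\cap T$ have no neighbor in $K$, so at least $\theta p$ of them have one. Every node of $K$ is an ancestor of every node of $T$. By Lemma~\ref{lma:path}, the nodes of $C\cap T$ with a neighbor in $K$ are pairwise inseparable in $C$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:dichotomy}}

We use two published results.
\begin{enumerate}[(i),topsep=0.5em,itemsep=0.25em]
\item The edges of a cubic graph can be divided into two classes so that every component of either class is a path with at most five edges \citep{thomassen1999}. The same holds for every simple graph of maximum degree at most three, since it is a subgraph of a cubic graph.
\item If the nodes of a graph of maximum degree at most $d$ are divided into parts of size at least $2d$, then some independent set contains one node from each part \citep{haxell2001}.
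\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a node with exactly two parents a \emph{gate}. A gate has at most one child, and a node with three parents has none. Define a simple graph $\Hh$ on $V$ by joining each node that has exactly one parent to that parent, and by joining the two parents of each gate. Each outgoing edge of a node accounts for at most one of its edges in $\Hh$, and so does its incoming edge if it has exactly one. Thus $\Hh$ has maximum degree at most three, and gates have degree at most one in $\Hh$.

Let $\M_0$ be $\Hh$ together with the edges between gates and their parents. Equivalently, $\M_0$ is the union of the cliques on all families of size at most three.

\emph{Step 1: a balanced coloring.} Divide the edges of $\Hh$ into classes $E_1$ and $E_2$ by (i). Move to $E_1$ every edge that has an endpoint of degree one in $\Hh$. Each component of $(V,E_1)$ is now a path of at most six nodes with at most eight leaves attached, and hence a tree with at most $14$ nodes. Color these trees properly with two colors, one tree at a time, giving the larger side of each tree the color that is currently less frequent. The two color classes then differ in size by at most $14$.

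All monochromatic edges of $\Hh$ lie in $E_2$. The monochromatic components of $\Hh$ therefore have at most six nodes, and
\begin{equation}\label{eq:gate}
\text{no monochromatic edge of $\Hh$ is incident to a gate.}
\end{equation}

\emph{Step 2: the monochromatic components of $\M_0$.} Call a monochromatic component of $\Hh$ that consists of non-gates a \emph{hub}. Next consider the gates, with those edges of $\G$ that join two gates of the same color. A gate has at most one child. If a gate has a parent that is a gate, then its two parents differ in color by \eqref{eq:gate}. The components of this graph on the gates are therefore directed paths, possibly single nodes, which we call \emph{strands}.

By \eqref{eq:gate}, a monochromatic edge of $\M_0$ that is not within a hub or a strand joins a non-gate parent to a gate $g$. Then $g$ has no parent that is a gate of its own color, so $g$ is the first node of its strand. If both parents of $g$ have its color, they are adjacent in $\Hh$ and lie in the same hub. Each strand is thus attached to at most one hub, and only through its first node.

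A hub has at most $18$ outgoing edges in $\G$. A monochromatic component $K$ of $\M_0$ is consequently either a single strand or a hub with at most $18$ strands attached. Moreover,
\begin{equation}\label{eq:leave}
\text{at most $18$ edges of $\G$ are directed from $K$ to $V\setminus K$.}
\end{equation}
Indeed, each strand attached to the hub uses up one of the hub's outgoing edges, and only the last node of the strand can have a child outside $K$.

\emph{Step 3: breaking the strands.} In a strand $g_1\to\cdots\to g_\ell$, call $g_i$ \emph{inner} if $1<i<\ell$. For $i\ge2$, let $a_i$ be the parent of $g_i$ other than $g_{i-1}$. By \eqref{eq:gate}, $a_i$ has the color opposite to that of the strand. It is not an inner node, because the only child of an inner node has that node's color.

The neighbors in $\M_0$ of an inner node $g_i$ are $g_{i-1}$, $g_{i+1}$, $a_i$ and $a_{i+1}$. Say that $g_i$ \emph{touches} the monochromatic components containing $a_i$ and $a_{i+1}$. If $g_i$ touches $K$, then an edge leaving $K$ ends at $g_i$ or at $g_{i+1}$. By \eqref{eq:leave}, at most $36$ inner nodes touch any one component. Two inner nodes \emph{conflict} if they touch a common component. Each inner node then conflicts with at most $70$ others. Consecutive inner nodes $g_i,g_{i+1}$ conflict, since both touch the component of $a_{i+1}$.

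Divide the inner nodes of each strand into segments of $L$ consecutive nodes, leaving fewer than $L$ unused at the end. Since $L\ge140$, result (ii) gives a set $Z$ with one node from each segment and no conflicts. No two nodes of $Z$ are adjacent in $\M_0$, and $|Z|\le p/L$. Reverse the colors of the nodes in $Z$. Each color class now has at least $p/2-7-p/L$ nodes. These classes are our two clusters.

Removing $Z$ cuts each strand into paths of at most $2L$ nodes. Every monochromatic component of $\M_0-Z$ thus has at most $6+18\cdot2L\le37L$ nodes. In the new coloring, the only neighbors of $g_i\in Z$ with its color are $a_i$ and $a_{i+1}$. Since $Z$ has no conflicts, each monochromatic component of $\M_0-Z$ is joined in this way to at most one node of $Z$. Every monochromatic component of $\M_0$ in the new coloring therefore contains at most one node of $Z$, and has at most $2\cdot37L+1\le75L$ nodes.

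\emph{Step 4: the marginal skeletons.} Suppose that $u$ and $v$ are inseparable in a color class $C$. By Lemma~\ref{lma:path}, there is a path between them in $\M(\An(u,v))$ with no interior node in $C$. Take a shortest one. Nodes with three parents have no children, so any edge of $\M(\An(u,v))$ that is not in $\M_0$ lies within $F(u)$ or $F(v)$. An edge between two interior nodes cannot lie within either family, since the path could then be shortened. The interior of the path, if nonempty, therefore lies in a single monochromatic component of $\M_0$.

The full moral graph $\M(V)$ has maximum degree at most nine. Hence $v$ is either one of at most nine neighbors of $u$ in $\M(V)$, or a neighbor in $\M(V)$ of one of at most nine monochromatic components adjacent to $u$. For a given $u$, this leaves at most
\[
9+9\cdot75L\cdot9\le6100L
\]
possibilities for $v$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
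If $(\Delta,\kappa)=(3,2)$, apply Theorem~\ref{thm:upper} with a fixed $L\ge140$ such that $1/2-1/L>\varepsilon$. Otherwise, take $\delta=\varepsilon/2$ in Theorem~\ref{thm:lower}, so that every cluster contains at least $\varepsilon p/2$ tail nodes. Use $\G_a$ if $\Delta\ge4$, and $\G_c$ if $\Delta=3$ and $\kappa\ge3$. In both cases some cluster is not exceptional, and so $D(p)\ge c\varepsilon p/2-1$. The bound $D(p)\le p-1$ is immediate.
\end{proof}

\end{document}
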